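# Dropout Training at Any Depth: Effective Dimension and Sharp Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the gap between the population risk of a ReLU network and its training loss under truthful dropout. Mou, Zhou, Gao and Wang (2018) bounded this gap by $O((p\,d_{\rm eff}+d)/n+\sqrt{\log(1/\delta)/n})$. Their bound concerns one hidden layer of width $p$, with the dropout variance replaced by an idealized expression, and they left deeper networks open. We prove a $1/n$ bound for the actual algorithm at every depth, with no assumption on the weights or the variance. Up to logarithms, the rate at fixed depth is $pr/n$ for one hidden layer, $p^2r/n$ for two, and $p^2(r+p)/n$ for three or more. Here $r$ is a reweighted effective dimension of the inputs, which never exceeds their rank. All three rates have matching lower bounds, and we show that the reweighting is necessary. For the idealized variance, we remove the term $d/n$ and determine the rate at every fixed depth up to constants.

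## 1. Introduction

Dropout (Hinton et al., 2012) trains a randomly damaged network and predicts with the intact one. The training loss therefore carries a penalty that is absent at test time, an effect that Wager et al. (2014) called altitude training. Mou et al. (2018) gave a distribution-free account of this effect. They introduced an unbiased variant, truthful dropout, and used its variance as the offset in a Rademacher process (Liang et al., 2015). Their main result, Theorem 8 of their paper, states that for networks with $d$ inputs and one hidden layer of width $p$, with probability $1-\delta$,

$$\text{test loss}-\text{perturbed training loss}\le O\left(\frac{p\,\mathbb E d_{\rm eff}}{n}+\frac dn+\sqrt{\frac{\log(1/\delta)}n}\right).\tag{1}$$

Here $d_{\rm eff}=\mathrm{tr}((S+D)^{-1}S)$, where $S$ is the empirical second moment matrix and $D$ is its diagonal.

This result has three limitations. It covers one hidden layer, and its authors pose the extension to deeper networks as an open problem. It is linear in the ambient dimension. Finally, it concerns an idealized variance, assumed to be bounded, in which a unit keeps making noise after its ReLU has switched off.

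Other analyses of dropout need further assumptions. The bounds of Wan et al. (2013) and Gao & Zhou (2016) constrain weight norms. Mianjy & Arora (2020) assume that the data are separable with a margin by a limiting kernel. The closest later work is that of Arora et al. (2021), who bound the ordinary generalization gap of one-hidden-layer networks through the dropout regularizer. Their rate is $n^{-1/2}$, it depends on the rank of the inputs, and it requires a retentiveness condition or symmetrized data. At any depth, parameter counting (Bartlett et al., 2019) gives a rate of $n^{-1/2}$ that makes no use of dropout.

In this paper we remove all three limitations of (1).

### 1.1. Our Contribution

1. In Section 3, we give a framework for training with random perturbations that uses approximations relative to the local noise level (Theorem 1). It needs no upper bound on the variance, and no complexity bound for the class of true variance functions.

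2. In Section 4, we bound the variance of truthful dropout from below in a way that accounts for inactive units (Lemma 2). We also show that a linear unit can be rebuilt from a few examples, to within its own dropout noise at every data point (Lemma 3).

3. In Section 5, we prove the generalization bounds. For the idealized variance and depth $L$ we obtain the rate $p^{L-1}\mathbb E d_{\rm eff}/n$, which for $L=2$ is (1) without $d/n$ (Theorem 2). Our main result, Theorem 4, treats the actual algorithm at every depth. The ambient dimension enters only through a logarithm, and for labels $\pm1$ there is no $n^{-1/2}$ term.

4. In Section 6, we show that at fixed depth Theorem 2 is sharp up to constants and Theorem 4 up to logarithms. We also show that (1) does not hold for the actual variance (Theorem 5).

All proofs are in the Appendix.

## 2. Preliminaries

**Notation:** We write $\circ$ for the entrywise product, $A^{\circ2}=A\circ A$, $[t]_+=\max(t,0)$, and $\|\cdot\|$ for the Euclidean norm. The $\sigma_i$ are independent uniform signs. The examples $(x_i,y_i)\in\mathbb R^d\times[-1,1]$ are i.i.d., and $\mathcal P$ and $\mathcal P_n$ denote population and empirical averages. The letter $C$ denotes an absolute constant and $C_q$ a constant depending only on $q$. Both may change between lines.

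### 2.1. Neural Networks and Truthful Dropout

A network of depth $L\ge2$ has $L-1$ hidden layers of width $p$ and one output. Its weight matrices are $W_1,\dots,W_L$, and $W_{k,j}$ is row $j$ of $W_k$. Starting from $a^{(0)}=u^{(0)}=x$, it computes

$$a^{(k)}=W_ku^{(k-1)},\qquad u^{(k)}=[a^{(k)}]_+,\qquad h(x)=a^{(L)}.$$

Fix $q\in(0,1)$. To form $\widetilde W_k$, delete each entry of $W_k$ independently with probability $q$ and divide the rest by $1-q$. Truthful dropout (Mou et al., 2018, Algorithm 1) starts from $z^{(0)}=x$ and computes

$$z^{(k)}=u^{(k)}+\omega^{(k)}\circ\left([\widetilde W_kz^{(k-1)}]_+-u^{(k)}\right),\qquad \psi h(x)=\widetilde W_Lz^{(L-1)},$$

where the $\omega^{(k)}$ are vectors of independent uniform signs. Then $\mathbb E_\psi\psi h=h$. Put $V(h,x)=\mathrm{var}(\psi h(x))$, so that the expected training loss at $(x,y)$ is $(h(x)-y)^2+V(h,x)$. We study

$$\varepsilon_{gen}(h)=\mathcal P(\mathrm{clip}(h)-y)^2-\mathcal P_n\left[(h-y)^2+V(h,\cdot)\right],\tag{2}$$

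where clip is the projection onto $[-1,1]$. For networks with $|h|\le1$, this is the gap studied by Mou et al. Clipping lets us cover all networks.

The idealized variance is $V^{\rm id}=\tilde v^{(L)}$, where

$$\tilde v^{(0)}=0,\qquad \tilde v^{(k)}=W_k^{\circ2}\left(\tilde v^{(k-1)}+(a^{(k-1)})^{\circ2}\right).\tag{3}$$

For $L=2$ this is exactly the offset used in (1). We write $\varepsilon^{\rm id}_{gen}$ for (2) with $V^{\rm id}$ in place of $V$.

### 2.2. Effective Dimensions

For finitely many points $x_i$ with weights $\mu_i\ge0$, let $S_\mu=\sum_i\mu_ix_ix_i^T$ and let $D_\mu$ be its diagonal. We discard features on which $D_\mu$ vanishes. For $\tau>0$ and $\mathcal X\subseteq\mathbb R^d$, define

$$d_\tau(\mu)=\mathrm{tr}\left((S_\mu+\tau D_\mu)^{-1}S_\mu\right),\qquad d^*_\tau(\mathcal X)=\sup_\mu d_\tau(\mu),$$

where the supremum is over finitely supported weights on $\mathcal X$. Thus $d_{\rm eff}=d_1(\mathcal P_n)$. We call $d^*_\tau$ the *reweighted effective dimension*.

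If the $\gamma_j$ are the eigenvalues of $D_\mu^{-1/2}S_\mu D_\mu^{-1/2}$, then $d_\tau(\mu)=\sum_j\gamma_j/(\gamma_j+\tau)$. Hence

$$d^*_\tau(\mathcal X)\le\dim\mathrm{span}(\mathcal X),\qquad d^*_{\tau'}\le(\tau/\tau')\,d^*_\tau\quad\text{for }\tau'\le\tau.\tag{4}$$

## 3. Framework of Generalization Bounds with Noise Envelopes

In this section, $\mathcal H$ is any countable class of functions and $\psi$ is any unbiased perturbation with variance $V$. We split a predictor into $p$ parts and give each part an envelope, whose square is paid for by the variance. A part then only has to be approximated relative to its envelope.

**Definition 1.** Let $A,K\ge1$, $N\ge2$ and $J=\lceil\log_4N\rceil$. The class $\mathcal H$ is *$(p,A,K)$-enveloped* on $x_1,\dots,x_N$ if there are sets $\mathcal E\subset[0,1]^N$ and $\mathcal G_0,\dots,\mathcal G_J\subset\mathbb R^N$ with

$$\mathcal G_0=\{0\},\qquad\log|\mathcal E|\le K,\qquad\log|\mathcal G_l|\le4^lK,$$

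and the following property. Each $h\in\mathcal H$ has a decomposition $h(x_i)=\sum_{j=1}^pf_j(i)$ and envelopes $e_1,\dots,e_p\in\mathcal E$ such that:

- (a) $32\sum_je_j(i)^2\le V(h,x_i)+p/N$ for every $i$;
- (b) for every $j$ and $l$, some $g\in\mathcal G_l$ satisfies $|f_j(i)-g(i)|\le A2^{-l}e_j(i)$ at every $i$ with $e_j(i)<1$.

**Theorem 1.** *Suppose that, with probability at least $1-\delta/32$, the class $\mathcal H$ is $(p,A,K)$-enveloped on $2n$ independent inputs. Then with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$\varepsilon_{gen}(h)\le(\mathcal P-\mathcal P_n)y^2+\frac{CA^2p}{n}\left(K\log^2(2n)+\log\frac1\delta\right).$$

The variance could be small on the training set and large elsewhere. The finite family $\mathcal E$ limits this effect, since few envelopes can put most of their mass on the test half of a double sample. The proof also uses the following offset form of the contraction principle of Ledoux & Talagrand (1991).

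**Lemma 1.** *Let $\phi_1,\dots,\phi_n$ be $c$-Lipschitz with $\phi_i(0)=0$, and let $G$ be convex and nondecreasing. For any set of pairs $(t,o)\in\mathbb R^n\times\mathbb R$,*

$$\mathbb E\,G\Big(\sup_{(t,o)}\Big[\sum_i\sigma_i\phi_i(t_i)-o\Big]\Big)\le\mathbb E\,G\Big(\sup_{(t,o)}\big[c\langle\sigma,t\rangle-o\big]\Big).$$

## 4. Dropout Noise and Adaptive Regularization

### 4.1. Variance Bounds

The variance lower bound of Mou et al. (2018, Theorem 4) discards every inactive unit. This is too crude for approximation arguments, because a small error can activate a unit near its threshold. However, dropout noise can activate such a unit too. To capture this, fix $\kappa>0$ and define the *envelope network* by

$$b^{(0)}=x,\qquad s^{(k)}_j=\kappa\|W_{k,j}\circ b^{(k-1)}\|,\qquad b^{(k)}=[a^{(k)}+s^{(k)}]_+.\tag{5}$$

**Lemma 2.** *With $\kappa=q/8$, for every network and every input,*

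$$\frac q2\,\|W_{L,1}\circ b^{(L-1)}\|^2\le V(h,x)\le(1-q)^{-L}\,V^{\rm id}(h,x).$$

### 4.2. Compression by Adaptive Regularization

Dropout in a linear model is ridge regression with a diagonal, data-dependent penalty (Wager et al., 2013). We use this regression to compress the first layer.

Fix $x_1,\dots,x_N$ with $N\ge2$. For indices $I=(i_1,\dots,i_m)$ and $\mu,\nu\in\mathbb R^m$, put

$$A_{I,\mu}=\Pi_I+\sum_{t=1}^m\mu_t\left(x_{i_t}x_{i_t}^T+\tau\,\mathrm{diag}(x_{i_t}^{\circ2})\right),$$

where $\Pi_I$ projects onto the features that vanish at all the $x_{i_t}$. A *$\tau$-fit of size $m$* is a function

$$x\mapsto x^T\,\mathrm{adj}(A_{I,\mu})\sum_t\nu_tx_{i_t},$$

where adj is the adjugate. Weighted ridge regression on the examples $I$ has this form, since the determinant can be absorbed into $\nu$. For fixed $I$ and $x$, a fit is a polynomial of degree at most $d$ in its $2m$ real parameters.

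**Lemma 3.** *Let $\tau\le1$ and $r\ge\max\{1,d^*_\tau(\{x_1,\dots,x_N\})\}$. For every $\beta\in\mathbb R^d$ with no zero entry, there are $O(\log N)$ $\tau$-fits of size $\lceil48r\rceil$ whose pointwise median $F$ satisfies*

$$|F(x_i)-\beta^Tx_i|\le6\sqrt\tau\,\|\beta\circ x_i\|\qquad\text{for every }i.$$

The norm $\|\beta\circ x_i\|$ is proportional to the standard deviation of the unit's dropout noise at $x_i$. The passage from average accuracy to accuracy at every point follows the minimax argument of Moran & Yehudayoff (2016), with medians as in Hanneke et al. (2019). The use of exchangeability for leverage scores is as in Cohen et al. (2015). The additional step here is a leave-one-out estimate in which the penalty itself depends on the omitted example.

## 5. Generalization Error Bounds

### 5.1. Bounding the Offset Complexities for the Idealized Variance

We begin in the setting of (1).

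**Theorem 2.** *With probability at least $1-\delta$, every network with $|h|\le1$ and $V^{\rm id}\le1$ on the support of the inputs satisfies*

$$\varepsilon^{\rm id}_{gen}(h)\le\frac{CL\,(2p)^{L-1}\,\mathbb E d_{\rm eff}}{n}+4\sqrt{\frac{\log(1/\delta)}n}.$$

For $L=2$ this is (1) with the term $d/n$ removed. That term came from treating the variance class one coordinate at a time. We instead write the variance as the second moment of a randomly signed sum, which preserves the geometry of the data.

### 5.2. Bounding the Complexity of a Unit for the Actual Variance

For $r\ge1$, define

$$\tau_L=\left(\frac{q^2}{240^2\,p}\right)^{[L-3]_+},\qquad\Lambda=\log(2ndpL),\qquad\Gamma=\begin{cases}pr,&L=2,\\ p^2r+(L-3)p^3,&L\ge3.\end{cases}$$

**Theorem 3.** *If $d^*_{\tau_L}(\{x_1,\dots,x_{2n}\})\le r$, then under truthful dropout the networks with no zero weight are $(p,\,24/\sqrt q,\,C_qL\Lambda^5\Gamma/p)$-enveloped on these points.*

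The proof compresses the first layer by Lemma 3 and propagates relative errors through (5). Deterministic errors in the first layer would add up and cost an extra factor of $p$ in $\tau_L$. We avoid this loss by making the errors independent and nearly unbiased, with a multilevel estimator (Rhee & Glynn, 2015). Random unbiased compression followed by medians was used for norm-bounded networks by Daniely & Granot (2019), and compression from noise stability by Arora et al. (2018).

### 5.3. The Main Bound and Discussion

Theorems 1 and 3 give our main result.

**Theorem 4.** *Let $L\ge2$ and $r\ge1$. Suppose that $2n$ independent inputs satisfy $d^*_{\tau_L}(\{x_1,\dots,x_{2n}\})\le r$ with probability at least $1-\delta/32$. Then with probability at least $1-\delta$, every network of depth $L$ and width $p$ satisfies, under truthful dropout,*

$$\varepsilon_{gen}(h)\le(\mathcal P-\mathcal P_n)y^2+\frac{C_q}{n}\left(L\Lambda^7\,\Gamma+p\log\frac1\delta\right).$$

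By (4), the hypothesis always holds when $r$ is the rank of the input distribution.

**Fast rate with high probability:** The term $(\mathcal P-\mathcal P_n)y^2$ does not depend on the network. It has mean zero, and by Hoeffding's inequality it exceeds $\sqrt{\log(1/\delta)/(2n)}$ with probability at most $\delta$. For labels $\pm1$ it vanishes.

**Adaptivity to the data:** The quantity $d^*_\tau$ can be much smaller than the rank.

**Proposition 1.** *Suppose that the vectors $x_i-\xi_i$ lie in a subspace of dimension $r_0$. Then*

$$d_\tau(\mu)\le r_0+\frac1\tau\sum_j\frac{\sum_i\mu_i\xi_{ij}^2}{\sum_i\mu_ix_{ij}^2}.$$

*In particular, $d^*_\tau\le r_0+\eta^2/\tau$ in each of the following cases:*

- *$|\xi_{ij}|\le\eta_j|x_{ij}|$ for all $i,j$, with $\sum_j\eta_j^2\le\eta^2$;*
- *$|x_{ij}|\ge1$ and $\|\xi_i\|\le\eta$ for all $i,j$.*

**The role of depth:** For inputs of bounded rank, the bound grows polynomially with depth and at most cubically with width. However, the scale $\tau_L$ shrinks geometrically. Each further layer of truthful dropout can average away a factor $p$ of the noise, so deeper networks can use fainter directions of the data.

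## 6. Lower Bounds

In this section the labels are uniform signs, independent of the inputs. Let $\mathsf G=\mathbb E\sup_h\varepsilon_{gen}(h)$, where the supremum is over networks with $|h|\le1$ and $V\le1$ on the support. Define $\mathsf G^{\rm id}$ in the same way using $V^{\rm id}$.

**Theorem 5.** *There is $c=c(L,q)>0$ such that the following statements hold.*

1. *For all $L\ge2$ and integers $p,M\ge1$, some input distribution on $\mathbb R^{2M}$ has support satisfying $d^*_\tau\le1+M/(\tau p^{L-1})$ for every $\tau$, and has $\min(\mathsf G,\mathsf G^{\rm id})\ge cM/n$ for $n\ge2M$.*
2. *For $L\ge4$ and $p\ge p_0(q)$, some input distribution of rank at most $5$ on $\mathbb R^{5p^6}$ has $\mathsf G\ge cp^3/(n\log^2p)$ for $n\ge p^4$.*
3. *Let $L=2$ and $p\ge2$. Let $\mathcal X$ be any set closed under positive scaling, with $r=d^*_1(\mathcal X)>0$. Some input distribution on $\mathcal X$ has $\mathsf G\ge cpr/n$ for $n\ge16p^2r^2$.*
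4. *For $L=2$ and even $d$, some input distribution on $\{0,1\}^d$ has $\mathbb E d_{\rm eff}\le4$ and $\mathsf G\ge cpd/n$ for $n\ge p^2d$.*

Part 1 with $\tau=1$ shows that the complexity term of Theorem 2 is sharp up to constants at each fixed depth.

Next take $M=\lfloor(r-1)\tau_Lp^{L-1}\rfloor$ in Part 1 and combine it with Part 2. Fix $L$ and $q$, and let $r\ge5$, $p$ be large, and $n\ge\max(2p^2r,p^4)$. Then the worst case of $\mathsf G$ over supports with $d^*_{\tau_L}\le r$ is $\Gamma/n$, up to logarithmic factors. Part 1 also shows that $\tau_L$ cannot be enlarged by a positive power of $p$.

Part 3 shows that, for one hidden layer, $d^*_1$ is the right quantity for every input cone.

Part 4 shows that (1) does not transfer to the actual algorithm. With $p=d$ and $n=p^3$, it gives $\mathsf G\ge c/p$, whereas (1) would give $O(p^{-3/2})$. The reason is that a ReLU can switch off the points that dominate $S$.

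## 7. Conclusion

We have proved fast, geometry-adaptive bounds for truthful dropout at every depth, together with matching lower bounds at fixed depth and dropout rate. The logarithmic factors are not optimized. The term $p^3/n$ is shown to be necessary only for $n\ge p^4$, and for smaller samples parameter counting can be better. Our proofs use the random reflections of truthful dropout and do not cover ordinary, biased dropout.

## Appendix

We repeatedly use the following consequence of Hölder's inequality:

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}.\tag{6}$$

Let $\phi_y(t)=\mathrm{clip}(t)^2-2y\,\mathrm{clip}(t)$. This function is $4$-Lipschitz, vanishes at $0$, and takes values in $[-1,3]$.

### A. Proofs for Section 3

**Proof of Lemma 1.** We replace one coordinate at a time. Condition on all signs except $\sigma_i$, and absorb the other terms into $o$. Put $X_\pm=\sup[\pm\phi_i(t_i)-o]$ and $Y_\pm=\sup[\pm ct_i-o]$. The Lipschitz property gives $X_++X_-\le Y_++Y_-$. Since $|\phi_i(t)|\le c|t|$, we also have $\max X_\pm\le\max Y_\pm$. For convex nondecreasing $G$, these two inequalities imply $G(X_+)+G(X_-)\le G(Y_+)+G(Y_-)$. ∎

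**Proof of Theorem 1.** Clipping does not increase the squared loss, so

$$n\left(\varepsilon_{gen}(h)-(\mathcal P-\mathcal P_n)y^2\right)\le\Phi(h):=n(\mathcal P-\mathcal P_n)\phi_y(h)-\sum_{i\le n}V(h,x_i).$$

*Ghost sample.* Draw $n$ further examples, and put $N=2n$. For fixed $h$, let

$$\Xi=\sum_{i>n}\left(\phi_{y_i}(h(x_i))-\mathcal P\phi_y(h)\right),\qquad s^2=\mathbb E\Xi^2.$$

If $s\le4$, Cantelli's inequality gives $\Pr(\Xi\ge-4)\ge1/2$. Otherwise $\mathbb E\Xi^4\le3s^4+16s^2\le4s^4$. Then (6) gives $\mathbb E[\Xi]_+\ge s/4$, and Cauchy–Schwarz gives $\Pr(\Xi>0)\ge1/16$. Hence, for every $R$,

$$\Pr\Big(\sup_h\Phi(h)>R+4\Big)\le16\Pr\Big(\sup_h\Phi'(h)>R\Big),\tag{7}$$

where $\Phi'$ is $\Phi$ with $\mathcal P$ replaced by the average over the ghost sample.

Condition on a double sample on which $\mathcal H$ is enveloped, and fix a decomposition and envelopes for each $h$. Swap examples $i$ and $n+i$ when $\sigma_i=-1$. These swaps preserve the law of the double sample. Put $t=\log(160/\delta)$.

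*Envelopes on the training half.* For $e\in\mathcal E$, let $T(e)$ be the sum of $e(i)^2$ over the training half. It is a sum of independent variables in $[0,1]$, with mean $\|e\|^2/2$. Since $\exp(-x)\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp(-T(e))\le\exp(-\|e\|^2/4)$. So, with probability at least $1-\exp(-t)$,

$$T(e)\ge\|e\|^2/4-K-t\qquad\text{for all }e\in\mathcal E.$$

Put $Q(h)=\sum_j\|e_j\|^2$. On this event, property (a) shows that the sum of $V(h,\cdot)$ over the training half is at least $8Q(h)-33p(K+t)$.

Let $f_j^\circ=f_j\mathbf 1\{e_j<1\}$ and $h^\circ=\sum_jf_j^\circ$. The vectors $h$ and $h^\circ$ differ at no more than $Q(h)$ points, and each such point changes the loss by at most $4$. On the same event, therefore,

$$\sup_h\Phi'(h)\le Y+Y'+33p(K+t),$$

where

$$Y=\sup_h\Big[\sum_{i\le n}\sigma_i\phi_{y_{n+i}}(h^\circ(n+i))-2Q(h)\Big]$$

and $Y'$ is the same expression on the first $n$ points, with signs $-\sigma_i$.

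*Chaining.* Consider a pair $(f,e)$ satisfying (b), with approximants $g_0=0,g_1,\dots,g_J$. Write $f^\circ$ as the sum of the links $(g_l-g_{l-1})\mathbf 1\{e<1\}$ and a remainder. Link $l$ has norm at most $3A2^{-l}\|e\|$, and there are at most $\exp(2\cdot4^lK)$ triples $(e,g_l,g_{l-1})$. The remainder has $\ell_1$ norm at most $A2^{-J}\sqrt N\|e\|\le A\|e\|$.

Take inner products with $\sigma$ on the last $n$ coordinates. By Hoeffding's inequality and a union bound, for each $w>0$, with probability at least $1-\exp(-w)$ all such pairs satisfy

$$\langle\sigma,f^\circ\rangle\le A\|e\|\Big(1+\sum_{l=1}^J3\cdot2^{-l}\sqrt{2(2\cdot4^lK+l+w)}\Big)\le CA\|e\|(J\sqrt K+\sqrt w).$$

So there is an absolute constant $C_1$ such that

$$Z=\sup_{(f,e)}\left[4\langle\sigma,f^\circ\rangle-2\|e\|^2\right]$$

exceeds $C_1A^2(J^2K+w)$ with probability at most $\exp(-w)$. By Lemma 1 and the decomposition of $h^\circ$,

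$$\mathbb E\exp\frac{Y}{2C_1A^2p}\le\mathbb E\exp\frac{Z}{2C_1A^2}\le2\exp(J^2K/2).$$

Thus $Y\le C_1A^2p(J^2K+2t)$ except with probability $2\exp(-t)$, and the same holds for $Y'$. The total failure probability on the double sample is at most $\delta/32+5\exp(-t)=\delta/16$. Now apply (7). ∎

### B. Proofs for Section 4

**Proof of Lemma 2.** Put $\lambda=q/(1-q)$ and $\theta=\sqrt{q(1-q)}\le1/2$. Consider a unit with incoming weights $w_l$ and clean pre-activation $a$. Its perturbed inputs $z_l$ have means $u_l$ and variances $v_l$. Its rescaled masks $m_l$ have mean $1$ and variance $\lambda$. The perturbed pre-activation is $a+\Delta$, where

$$\Delta=\Delta_1+\Delta_2,\qquad\Delta_1=\sum_lw_l(m_l-1)u_l,\qquad\Delta_2=\sum_lw_lm_l(z_l-u_l).$$

Because of the reflection signs, $\Delta_2$ is symmetric given the masks, and its summands are uncorrelated. Hence

$$\mathbb E\Delta^2=\mathbb E\Delta_1^2+\mathbb E\Delta_2^2=\sum_lw_l^2\left(\lambda u_l^2+(1+\lambda)v_l\right).\tag{8}$$

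The ReLU is $1$-Lipschitz, so the variance of the unit is at most (8). Since $1+\lambda=(1-q)^{-1}$, induction and comparison with (3) give the upper bound.

For the lower bound, let $\gamma=\|[\Delta]_+\|_{L_2}$. The kurtosis of a mask is at most $\theta^{-2}$, and $3\le\theta^{-2}$, so $\mathbb E\Delta_1^4\le\theta^{-2}(\mathbb E\Delta_1^2)^2$. By conditional Jensen and (6),

$$\gamma\ge\mathbb E[\Delta_1]_+\ge\tfrac\theta2\|\Delta_1\|_{L_2}.$$

By symmetry and the triangle inequality,

$$\|\Delta_2\|_{L_2}=\sqrt2\,\|[\Delta_2]_+\|_{L_2}\le\sqrt2\left(\gamma+2\gamma/\theta\right)\le\frac{5\gamma}{\sqrt2\,\theta}.$$

So (8) gives $\lambda\sum_lw_l^2\mathbb Ez_l^2\le16.5\,\gamma^2/\theta^2$. As $\lambda\theta^2=q^2$,

$$\gamma\ge\frac q5\Big(\sum_lw_l^2\,\mathbb Ez_l^2\Big)^{1/2}.$$

Let $z$ be the perturbed output of a hidden unit. If $a\ge0$, then $\mathbb Ez^2\ge a^2+\gamma^2$. If $a<0$, then $\|z\|_{L_2}=\|[a+\Delta]_+\|_{L_2}\ge[a+\gamma]_+$. In both cases $\mathbb Ez^2\ge[a+\gamma]_+^2/2$.

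It follows by induction that $\mathbb Ez^2\ge b^2/2$ at every hidden unit. Indeed, this holds at the inputs, and if it holds in the previous layer, then $\gamma\ge\frac q{5\sqrt2}\|w\circ b\|\ge s$. At the output, (8) gives $V\ge\lambda\sum_lw_l^2\mathbb Ez_l^2$, and $\lambda\ge q$. ∎

**Proof of Lemma 3.** Every fit vanishes at $0$, so we may assume that all $x_i\ne0$. Let $m=\lceil48r\rceil$ and let $\pi$ be any distribution on the indices. Draw $i_0,\dots,i_m$ independently from $\pi$, and put $\xi_t=x_{i_t}/\|\beta\circ x_{i_t}\|$. Define

$$Q_t(w)=\left(\xi_t^T(w-\beta)\right)^2+\tau\|w\circ\xi_t\|^2=\|B_tw-c_t\|^2,$$

where $B_t^TB_t=\xi_t\xi_t^T+\tau\,\mathrm{diag}(\xi_t^{\circ2})$. Work on the features that do not vanish at all of $\xi_0,\dots,\xi_m$. There $A=\sum_{t=0}^mB_t^TB_t=S+\tau D$ is invertible, where $S=\sum_t\xi_t\xi_t^T$ and $D$ is its diagonal.

Let $\hat w$ minimize $\sum_{t=0}^mQ_t$, and put $\ell_t=\xi_t^TA^{-1}\xi_t$. By the definition of $d^*_\tau$ and by comparison with $\beta$,

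$$\sum_t\ell_t\le r,\qquad\sum_tQ_t(\hat w)\le\tau(m+1).$$

By exchangeability and Markov's inequality, with probability at least $1-1/8-1/9>3/4$ we have both $\ell_0\le1/6$ and $Q_0(\hat w)\le9\tau$.

Now $\xi_0\xi_0^T\preceq\ell_0A$. Comparing diagonal entries gives $\mathrm{diag}(\xi_0^{\circ2})\preceq\ell_0(1+\tau)D$. Since $\tau\le1$ and $\tau D\preceq A$,

$$B_0^TB_0\preceq3\ell_0A.\tag{9}$$

Let $w'$ be the minimizer of $\sum_{t=1}^mQ_t$ that is zero on the features vanishing at $\xi_1,\dots,\xi_m$. It defines a $\tau$-fit of size $m$, determined by $\beta$ and $(i_1,\dots,i_m)$. The gradient of $\sum_{t=0}^mQ_t$ at $w'$ comes from $Q_0$ alone, so $A(w'-\hat w)=B_0^T(B_0w'-c_0)$. Therefore

$$B_0w'-c_0=(B_0\hat w-c_0)+B_0A^{-1}B_0^T(B_0w'-c_0).$$

On the event above, (9) shows that $B_0A^{-1}B_0^T$ has operator norm at most $1/2$. Hence $Q_0(w')\le4Q_0(\hat w)\le36\tau$, and the fit has the required accuracy at $x_{i_0}$.

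Thus for each $\pi$, one of these finitely many fits is accurate on a set of $\pi$-mass at least $3/4$. By the minimax theorem, some distribution on fits is accurate at each point with probability at least $3/4$. Draw an odd number $T>8\log N$ of fits from it. By Hoeffding's inequality, the probability that the majority is inaccurate at some point is at most $N\exp(-T/8)<1$. Wherever a majority is accurate, so is the median. ∎

### C. Proof of Theorem 2

In this proof, write $V=V^{\rm id}$ and $V_i=V(h,x_i)$. Since $(h-y)^2+V\in[0,5]$, McDiarmid's inequality reduces the claim to a bound on $\mathbb E\sup_h\varepsilon^{\rm id}_{gen}(h)$. As in Mou et al. (2018, Theorem 1), we split the gap into two offset processes:

$$(\mathcal P-\mathcal P_n)\phi_y(h)-\mathcal P_nV=\left[(\mathcal P-\mathcal P_n)\phi_y(h)-\tfrac14(\mathcal P+\mathcal P_n)V\right]+\left[\tfrac12(\mathcal P-\mathcal P_n)V-\tfrac14(\mathcal P+\mathcal P_n)V\right].$$

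Symmetrization and Lemma 1 give

$$n\,\mathbb E\sup_h\varepsilon^{\rm id}_{gen}(h)\le2\,\mathbb E\sup_h\sum_i\left(4\sigma_ih(x_i)-\tfrac14V_i\right)+\mathbb E\sup_h\sum_i\left(\sigma_i-\tfrac12\right)V_i.\tag{10}$$

Condition on the inputs. For a unit with pre-activation $a$ and idealized variance $\tilde v$, put $m=\sum_i(a(x_i)^2+\tilde v(x_i))$. Let

$$K_k=\mathbb E_\sigma\sup\left[\langle\sigma,a\rangle-m\right],$$

where the supremum is over units of layer $k$ with arbitrary weights. Multiplying a unit's incoming weights by $t$ multiplies $a$ by $t$ and $m$ by $t^2$. So replacing the bracket by $\alpha\langle\sigma,a\rangle-\gamma m$ multiplies $K_k$ by $\alpha^2/\gamma$.

*The first term of (10).* In the first layer, $m=\beta^T(S+D)\beta$, where $S=\sum_ix_ix_i^T$ and $D$ is its diagonal. Maximizing the quadratic gives $K_1=d_{\rm eff}/4$.

A unit of layer $k+1$ has $a=\sum_jw_j[a_j]_+$ and $\sum_i\tilde v(x_i)=\sum_jw_j^2m_j$. Absorb $|w_j|$ into unit $j$. Then

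$$\mathbb E_\sigma\sup_{\text{layer }k+1}\Big[\langle\sigma,a\rangle-\sum_i\tilde v(x_i)\Big]\le p\,\mathbb E_\sigma\sup_{\text{layer }k}\big[|\langle\sigma,[a]_+\rangle|-m\big]\le2pK_k.$$

The last step uses Lemma 1 and the fact that both one-sided suprema are nonnegative. Hence $K_k\le(2p)^{k-1}d_{\rm eff}/4$. Taking $k=L-1$ in the last display and rescaling bounds the first term of (10) by $C(2p)^{L-1}\mathbb Ed_{\rm eff}$.

*The second term of (10).* Let $c^{(k)}=W_L^{\circ2}\cdots W_{k+1}^{\circ2}$. Unrolling (3) gives

$$V=\sum_{k=0}^{L-1}\sum_jc_j^{(k)}(a_j^{(k)})^2,\qquad\sum_jc_j^{(k)}m_j^{(k)}\le\sum_iV_i\quad(1\le k<L).$$

With independent signs $\epsilon_{kj}$, define $\xi_j=\epsilon_{0j}(c_j^{(0)})^{1/2}$ and

$$F=\sum_{k=0}^{L-1}\sum_j\epsilon_{kj}(c_j^{(k)})^{1/2}a_j^{(k)},\qquad\Omega=\xi^T(S+D)\xi+\sum_{k=1}^{L-1}\sum_jc_j^{(k)}m_j^{(k)}.$$

Then $\mathbb E_\epsilon F^2=V$, $\mathbb E_\epsilon F^4\le3V^2\le3V$, and $\mathbb E_\epsilon\Omega\le(L+1)\sum_iV_i$.

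The function $\chi(t)=\min(t^2,9)$ is $6$-Lipschitz and satisfies $0\le t^2-\chi(t)\le t^4/36$. So $|V-\mathbb E_\epsilon\chi(F)|\le V/12$, and

$$\sum_i\left(\sigma_i-\tfrac12\right)V_i\le\mathbb E_\epsilon\Big[\sum_i\sigma_i\chi(F(x_i))-\frac{\Omega}{3(L+1)}\Big].$$

Bound the right side by its supremum over $h$ and $\epsilon$, and remove $\chi$ by Lemma 1. Then maximize separately over $\xi$ and over each hidden unit. The expectation over $\sigma$ is at most

$$108(L+1)\Big(K_1+p\sum_{k=1}^{L-1}K_k\Big)\le CL(2p)^{L-1}d_{\rm eff}.\qquad∎$$

### D. Proofs of Theorems 3 and 4 and Proposition 1

**Proof of Theorem 3.** Put $N=2n$. All inequalities below are asserted at each of the $N$ points. Write $(s,b)$ for the envelope network (5) with $\kappa=\kappa_0:=q/120$, and $(\bar s,\bar b)$ for the one with $\kappa=q/8=15\kappa_0$.

Let $f_j$ be the contribution of unit $j$ of the last hidden layer to the output. Absorb the absolute value of its output weight into its incoming weights. Then $f_j=\pm u_j^{(L-1)}$, and by homogeneity Lemma 2 reads

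$$V\ge\frac q2\sum_j(\bar b_j^{(L-1)})^2.\tag{11}$$

We treat each $j$ separately, so from now on layer $L-1$ has a single unit.

We use two facts. First, by Lemma 3 and (4), for $0<\eta\le1$ and $\beta$ with no zero entry,

$$\text{a median of fits of total size }Cr\eta^{-2}\Lambda\text{ approximates }\beta^Tx\text{ within }\eta\sqrt{\tau_L}\,\|\beta\circ x\|.\tag{12}$$

Second, for $0\le\eta\le1/2$,

$$|\hat a-a|\le\eta s\quad\Longrightarrow\quad\left|[\hat a]_+-[a]_+\right|\le2\eta\,[a+s]_+.\tag{13}$$

Indeed, the difference is zero unless $a\ge-s/2$, and in that case $s\le2(a+s)$.

*Step 1: approximating the pre-activations.* Given $0<\rho\le1/2$, we construct $\hat a^{(k)}$ satisfying

$$|\hat a^{(k)}-a^{(k)}|\le\rho\,s^{(k)}\qquad(1\le k\le L-1),\tag{14}$$

using fits of total size at most $C_q\rho^{-2}\Lambda^4\Gamma/p$. For $k=1$, apply (12) to each unit. This completes the step when $L=2$.

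For $L\ge3$, we approximate the second layer afresh. Put

$$H=\lceil\log_4p\rceil,\qquad\eta=\frac{\rho\kappa_0\sqrt{\tau_L}}{12\sqrt{H+1}}.$$

For each first-layer unit $c$ and each $0\le l\le H$, (12) gives a median $F_{c,l}$ of total size $C_q4^lr\rho^{-2}\Lambda^2$ that is within $\eta2^{-l}s_c^{(1)}$ of $a_c^{(1)}$. By (13), $U_{c,l}=[F_{c,l}]_+$ is within $2\eta2^{-l}b_c^{(1)}$ of $u_c^{(1)}$. Take independent $\zeta_{c,l}\sim\mathrm{Bernoulli}(4^{-l})$ and set

$$\hat U_c=U_{c,0}+\sum_{l=1}^H4^l\zeta_{c,l}\,(U_{c,l}-U_{c,l-1}).$$

These variables are independent across $c$. Each has bias at most $2\eta b_c^{(1)}/\sqrt p$ and variance at most $36H\eta^2(b_c^{(1)})^2$. Applying Cauchy–Schwarz to the biases, we get, for each second-layer unit $j$,

$$\mathbb E\left(W_{2,j}\hat U-a_j^{(2)}\right)^2\le(36H+4)\,\eta^2\|W_{2,j}\circ b^{(1)}\|^2\le\tfrac14\rho^2\tau_L(s_j^{(2)})^2.$$

The median $F_{c,l}$ is needed to evaluate $\hat U$ with probability at most $2\cdot4^{-l}$. So the expected total size of the fits needed is at most $C_qpr\rho^{-2}\Lambda^3$.

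Take an odd number $O(\Lambda)$ of independent copies of $\hat U$, and let $\hat a_j^{(2)}$ be the median of $W_{2,j}\hat U$ over the copies. By the inequalities of Markov and Hoeffding, with probability at least $3/4$,

$$|\hat a^{(2)}-a^{(2)}|\le\rho\sqrt{\tau_L}\,s^{(2)}$$

at all units and points. With probability at least $1/2$, the total size is at most twice its mean, and hence at most $C_qpr\rho^{-2}\Lambda^4$. Fix an outcome with both properties.

For later layers, put $\hat a^{(k+1)}=W_{k+1}[\hat a^{(k)}]_+$. If the error at layer $k$ is at most $\eta_ks^{(k)}$ with $\eta_k\le1/2$, then (13) and Cauchy–Schwarz bound the next error by $(2\sqrt p/\kappa_0)\,\eta_ks^{(k+1)}$. Since $\sqrt{\tau_L}=(\kappa_0/(2\sqrt p))^{L-3}$, this proves (14).

*Step 2: approximating the envelope.* Use Step 1 with $\rho=1/2$. Starting from $\hat b^{(0)}=x$, we construct $\hat b^{(k)}$ with $b^{(k)}\le\hat b^{(k)}\le\bar b^{(k)}$.

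For a unit vector $v$ and uniform signs $\epsilon$, the variable $|\epsilon^Tv|$ is sub-Gaussian with an absolute constant. By (6), its mean lies in $[1/\sqrt3,1]$. A union bound therefore gives $T=O(\Lambda)$ sign vectors for layer $k$ such that

$$\tfrac12\|v\|\le\frac1T\sum_{t=1}^T|\epsilon_t^Tv|\le\tfrac32\|v\|$$

for each of the at most $Np$ vectors $v=W_{k,j}\circ\hat b^{(k-1)}(x_i)$.

When $k=1$, we have $\epsilon_t^Tv=(\epsilon_t\circ W_{1,j})^Tx$. Replace this linear form by a median from (12) with error at most $\|v\|/4$. These medians have total size at most $C\Lambda^2\Gamma/p$.

In every layer, the resulting average lies between $\|v\|/4$ and $7\|v\|/4$. Let $\hat s_j^{(k)}$ be $8\kappa_0$ times this average, and put $\hat b^{(k)}=[\hat a^{(k)}+\hat s^{(k)}]_+$. By induction, $2s^{(k)}\le\hat s^{(k)}\le\frac{14}{15}\bar s^{(k)}$ and $s^{(k)}\le\frac1{15}\bar s^{(k)}$. With (14), this gives

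$$a^{(k)}+s^{(k)}\le\hat a^{(k)}+\hat s^{(k)}\le a^{(k)}+\bar s^{(k)},$$

which completes the induction.

*Step 3: rounding.* Drop the superscript $L-1$. Put $A_0=12/\sqrt q$ and $\theta=1/(8N)$, and define

$$e=\min\left\{1,\ \theta\left(1+\lfloor\hat b/(A_0\theta)\rfloor\right)\right\}.$$

Then $e\le\bar b/A_0+\theta$, so $32e^2\le\frac q2\bar b^2+1/N$. With (11), this proves property (a).

Where $e<1$, we have $u\le b\le\hat b\le A_0e$ and $e\ge\theta$. This proves (b) for $l=0$. For $1\le l\le J$, use Step 1 with $\rho=2^{-l-1}$. By (13), $[\hat a]_+$ is within $A_02^{-l}e$ of $u$ at these points. Round $\min([\hat a]_+,A_0)$ down to a multiple of $A_02^{-l}\theta$, and attach the sign of the output weight. The resulting vector $g$ satisfies (b) with $A=2A_0$.

*Step 4: counting.* We count the possible vectors $g$ at level $l\ge1$. The same count with $l=0$ applies to $e$. Put $B=C_q4^l\Lambda^4\Gamma/p$. Each vector is determined by two kinds of data.

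- The discrete data are the $\zeta$'s, the sign vectors of layers $k\ge2$, the output sign, and the index tuples of the fits. Given the $\zeta$'s, the number, sizes and ridge parameters of the fits are fixed. There are at most $\exp(CB\Lambda)$ choices.
- The real data are the parameters $(\mu,\nu)$ of the fits and, if $L\ge3$, the $(L-3)p^2+p$ weights of layers $2,\dots,L-1$. There are at most $B$ such numbers.

The first-layer weights and first-layer sign vectors are not needed, because they enter only through the fits.

Fix the discrete data. We count layer by layer, as in Bartlett et al. (1998). The computation has $O(L)$ rounds of sign tests, which resolve medians, ReLUs, absolute values and the final rounding. Given the outcomes of earlier rounds, each round tests at most $\exp(C\Lambda)$ fixed polynomials of degree at most $d+L$ in the real data.

We use Warren's theorem in the following form (Warren, 1968; Goldberg & Jerrum, 1995). Any $m\ge B$ polynomials of degree at most $t$ in $B$ variables have at most $(22tm/B)^B$ sign patterns in $\{-,0,+\}^m$.

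After padding the list of polynomials if necessary, each round multiplies the number of outcomes by at most $\exp(CB\Lambda)$. The outcomes determine the rounded vector. So there are at most $\exp(CLB\Lambda)$ vectors, which gives $K=C_qL\Lambda^5\Gamma/p$. ∎

**Proof of Theorem 4.** Apply Theorems 1 and 3 to the countable class of networks with nonzero rational weights. For each sample, $\varepsilon_{gen}$ is continuous in the weights, by dominated convergence for the clipped population loss. The bound therefore extends to all networks. ∎

**Proof of Proposition 1.** The $\gamma_j$ of Section 2.2, in decreasing order, are the squared singular values of the matrix with rows $\sqrt{\mu_i}\,x_i^TD_\mu^{-1/2}$. Replacing $x_i$ by $x_i-\xi_i$ gives a matrix of rank at most $r_0$. By the Eckart–Young theorem, $\sum_{j>r_0}\gamma_j\le\sum_i\mu_i\xi_i^TD_\mu^{-1}\xi_i$. Finally, $d_\tau(\mu)\le r_0+\tau^{-1}\sum_{j>r_0}\gamma_j$. ∎

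### E. Proof of Theorem 5

In this section, constants may depend on $L$ and $q$.

**Lemma 4.** *Let $\mathsf x_0,\dots,\mathsf x_M$ be distinct points. Give $\mathsf x_0$ probability $1/2$ and each other point probability $1/(2M)$. Suppose that for each $T\in\{0,1\}^M$, some network has $h(\mathsf x_0)=0$, $h(\mathsf x_\alpha)=T_\alpha$ for $\alpha\ge1$, and $V\le\nu$ at all these points. Then, for $n\ge2M$,*

$$\mathsf G\ge\frac1{36}\min\left\{\frac M{\nu n},\sqrt{\frac Mn}\right\}.$$

*The same statement holds for $V^{\rm id}$ and $\mathsf G^{\rm id}$.*

*Proof.* Let $Y_\alpha$ be the sum of the labels observed at $\mathsf x_\alpha$. Then $\mathbb EY_\alpha^2=n/(2M)\ge1$ and $\mathbb EY_\alpha^4\le4(\mathbb EY_\alpha^2)^2$. By (6), $\mathbb E|Y_\alpha|\ge\frac12\sqrt{n/(2M)}$.

Set $T_\alpha=1$ if $Y_\alpha>0$ and $T_\alpha=0$ if $Y_\alpha<0$, and break ties by a fair coin. Given the inputs, each $T_\alpha$ is uniform, so $\mathbb E(\mathcal P-\mathcal P_n)h^2=0$. For $0<t\le1$,

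$$\mathbb E\,\varepsilon_{gen}(th)\ge\frac tn\sum_{\alpha\ge1}\mathbb E|Y_\alpha|-t^2\nu\ge\frac t3\sqrt{\frac Mn}-t^2\nu.$$

Take $t=\min\{1,\sqrt{M/n}/(6\nu)\}$. Then $|th|\le1$ and $t^2\nu\le1$, so $th$ is admissible. ∎

Below, $\mathbf e_\alpha$ is a standard basis vector and $\mathbf 1$ is the all-ones vector.

**Part 1.** Let $\eta^2=M/p^{L-1}$, $\mathsf x_0=0$, and $\mathsf x_\alpha=\mathbf 1+\eta\mathbf e_\alpha\in\mathbb R^{2M}$. The origin does not affect $d^*_\tau$, so Proposition 1 gives the stated bound on it.

Give every first-layer unit the weights $\beta=\eta^{-1}(T,-T)$, and set all later weights to $1/p$. Every unit then has value $T_\alpha$ at $\mathsf x_\alpha$. Moreover,

$$\tilde v^{(1)}\le\eta^{-2}\left(2M-1+(1+\eta)^2\right)\le3p^{L-1}+2,\qquad\tilde v^{(k+1)}\le(\tilde v^{(k)}+1)/p.$$

So $V^{\rm id}\le L+4$, and $V\le C$ by Lemma 2. Apply Lemma 4.

**Part 2.** Let $R=\lceil\log p/\log(1/q)\rceil$ and $m=\lfloor p/(R+1)\rfloor$. Take $\mathsf x_0=0$, and index $M=m^2$ further points by $(\alpha,\alpha')\in\{1,\dots,m\}^2$. Each has the five features $1,\alpha,\alpha^2,\alpha',\alpha'^2$, and each feature is repeated $p^6$ times. Unused units below have zero weights.

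For each $j\le m$, the first layer contains the unit $[1-(\alpha-j)^2]_+=\mathbf 1\{\alpha=j\}$ and $R$ copies of the analogous unit $\mathbf 1\{\alpha'=j\}$. Spread each coefficient evenly over the repeats of its feature. By (8), each of these units has variance at most $Cp^4/p^6=C/p^2$.

Unit $j'\le m$ of the second layer puts weight $T_{jj'}$ on $\mathbf 1\{\alpha=j\}$ for each $j$. It puts weight $-1$ on every copy of $\mathbf 1\{\alpha'=j\}$ with $j\ne j'$. Its value is $T_{\alpha\alpha'}\mathbf 1\{j'=\alpha'\}$.

In the notation of Appendix B, this unit has $\mathbb E\Delta_2^2\le C/p$, and its variance is at most

$$2\,\mathbb E\left([a+\Delta_1]_+-[a]_+\right)^2+2\,\mathbb E\Delta_2^2.$$

For $j'=\alpha'$ this is at most $C$. For $j'\ne\alpha'$, the variable $[a+\Delta_1]_+$ is at most $1/(1-q)$, and it vanishes unless all $R$ active negative weights are dropped. That event has probability $q^R\le1/p$, so the variance is at most $C/p$. The variances in the second layer therefore sum to at most $C$.

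Let each of the $p$ third-layer units sum the second layer. Each has value $T_{\alpha\alpha'}$ and, by (8), variance at most $C$. Set all later weights to $1/p$. Since $L\ge4$, there is at least one such averaging step, so $V\le C/p$. Lemma 4 gives $\mathsf G\ge cpm^2/n$ for $n\ge p^4$.

**Part 3.** Choose weights $\mu$ on finitely many nonzero points $\mathsf x_\alpha\in\mathcal X$ with $r'=d_1(\mu)\ge r/2$. Put $A=S_\mu+D_\mu$ and $\ell_\alpha=\mathsf x_\alpha^TA^{-1}\mathsf x_\alpha$. Give the point $\sqrt{r'/\ell_\alpha}\,\mathsf x_\alpha$ probability $\mu_\alpha\ell_\alpha/r'$. This distribution has second moment matrix $S_\mu$, and $x^TA^{-1}x=r'$ on its support.

Let $g=\mathcal P_n(yA^{-1/2}x)$. Then $\mathbb E\|g\|^2=r'/n$ and $\mathbb E\|g\|^4\le3(r'/n)^2$. By the Paley–Zygmund inequality, $\|g\|\ge\frac12\sqrt{r'/n}$ with probability at least $3/16$.

Let $S_n=\mathcal P_nxx^T$, with diagonal $D_n$. The matrix $A^{-1/2}(S_n-S_\mu)A^{-1/2}$ has expected squared Frobenius norm at most $r'^2/n$. So its operator norm exceeds $1/p$ with probability at most $1/16$. When it does not, $S_n\preceq S_\mu+A$. Comparing diagonals then gives $D_n\preceq3D_\mu$, and so $S_n+D_n\preceq5A$.

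Both good events hold with probability at least $1/8$. On their intersection, put $\beta=tA^{-1/2}g/\|g\|$. Represent $h(x)=\beta^Tx$ by averaging $\lfloor p/2\rfloor$ copies of $[\beta^Tx]_+-[-\beta^Tx]_+$. By Lemma 2,

$$V\le\frac Cp\left((\beta^Tx)^2+\|\beta\circ x\|^2\right).$$

Since $\beta^TA\beta=t^2$, it follows that

$$\varepsilon_{gen}(h)\ge2t\|g\|+\beta^T(S_\mu-S_n)\beta-\mathcal P_nV\ge t\sqrt{r'/n}-Ct^2/p,$$

provided that $|h|\le1$. Choose $t=c'p\sqrt{r'/n}$ with $c'$ small. The argument for (9) shows that, on the support, $(\beta^Tx)^2+\|\beta\circ x\|^2\le3r't^2\le c'^2$. So $h$ is admissible, and its gap is at least $cpr/n$. On the remaining event, the zero network has gap $0$.

**Part 4.** Let $d=2M$, $\mathsf x_0=\mathbf 1$, and $\mathsf x_\alpha=\mathbf e_\alpha$ for $1\le\alpha\le M$. Let $n_0$ be the number of occurrences of $\mathsf x_0$ in the sample. If $n_0\ge1$, Proposition 1 with the subspace $\mathbb R\mathbf 1$ gives $d_{\rm eff}\le n/n_0$. Always $d_{\rm eff}\le n$. Since $n_0\sim\mathrm{Binomial}(n,1/2)$,

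$$\mathbb Ed_{\rm eff}\le2n\,\mathbb E\frac1{n_0+1}\le4.$$

Give every hidden unit the weights $\beta=(T,-M\mathbf 1)$ and the output weight $1/p$. At $\mathsf x_\alpha$, a unit has value $T_\alpha$ and variance at most $C$. At $\mathsf x_0$ its value is $0$, and it stays off unless all $M$ negative weights are dropped. Its variance there is at most $q^MM^2/(1-q)^2\le C$. So $V\le C/p$, and Lemma 4 gives $\mathsf G\ge cpd/n$ for $n\ge p^2d$. ∎
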